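# Causal diagrams with weak arrows: error bounds for the calculus of intervention

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The three rules of Pearl's calculus of intervention apply when certain arrows are absent from a causal diagram. We extend them to diagrams in which each arrow carries a bound on the risk ratio it can transmit. For acyclic diagrams on finite-valued variables, hidden or observed, the two sides of every rule agree to within a factor $1/\rho$, where $\rho$ is the probability that the rule's graphical condition holds in an explicit random subdiagram. The bound requires only that both sides be defined, and does not depend on the numbers of states. For each fixed diagram it has the order of the worst possible error, and this order can be found by a shortest-path computation. For positive models we also bound the error of any formula built from products, quotients and sums. When the hidden variables have no parents, and the weak arrows are untestable and not needed to reach the response, we determine up to constant factors how far an effect is from being identifiable.

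*Some key words:* Causal inference; Do-calculus; Graph model; Percolation; Sensitivity analysis.

## 1. INTRODUCTION

Theorem 3 of Pearl (1995) turns missing arrows into equalities between interventional probabilities. Its rules identify every effect that is identifiable from the observed distribution (Huang & Valtorta, 2006; Shpitser & Pearl, 2006), although they are not complete when the data are arbitrary margins (Kivva, Novik & Kiyavash, 2026). Recent work asks whether a given formula is correct in a given diagram (Freni, Henckel & Weichwald, 2026), and whether a derivation survives a change of diagram (Tikka, 2026). In all these results an arrow is either absent or unrestricted. Several discussants of the 1995 paper doubted that absence could often be asserted with confidence. This paper shows what the calculus delivers when arrows are known only to be weak.

Consider a treatment $Z$ with an unrestricted effect on a response $Y$, studied within levels of a covariate $W$. Two hidden variables create the path

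$$Z\leftarrow U_1\rightarrow W\leftarrow U_2\rightarrow Y. \tag{1}$$

Conditioning on $W$ opens this path, so the calculus does not allow $\mathrm{pr}(y|\check z,w)$ to be replaced by $\mathrm{pr}(y|z,w)$. Here $\check z$ indicates that $Z$ is set by intervention. Suppose, however, that no arrow in (1) can change a conditional probability of its child by a factor greater than $\Gamma$. Our results give the following conclusions, however many states the variables have.

(a) The two probabilities agree to within a factor $\{1-(1-\Gamma^{-2})^3\}^{-1}$, which is less than 1·05 when $\Gamma$ = 1·25.

(b) As $\Gamma\to1$, the worst relative error has order exactly $(\Gamma-1)^3$.

(c) Because the relevant part of the diagram is a tree, the factor 1·05 can be reduced to 1·006.

Section 2 defines the strength of an arrow and reviews earlier bounds. Section 3 gives the main result, which extends (a) to all three rules, all acyclic diagrams and all conditioning sets. Section 4 extends (b) to the same generality, and (c) to singly connected diagrams. Section 5 treats whole formulae and identification. Proofs of the theorems are in the Appendix.

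## 2. DIAGRAMS WITH WEAK ARROWS

### 2·1. *The strength of an arrow*

Let $G$ be a directed acyclic graph on $n$ variables, some of which may be hidden. A *model* gives each variable a finite set of states and a mechanism $k_v(v|pa_v)$, its conditional distribution given its parents. The joint distribution is the product of the mechanisms. An intervention replaces the mechanisms of the manipulated variables by point masses. These are the distributions generated by structural equations with independent disturbances.

A model is *positive* if all its mechanisms are strictly positive. A *subdiagram* has all the nodes of $G$ and some of its arrows.

For $a,b\geq0$ put
$$d(a,b)=|a-b|/(a+b),\qquad d(0,0)=0.$$
For positive arguments $d(a,b)=\tanh\{\tfrac12|\log(a/b)|\}$, which satisfies the triangle inequality.

DEFINITION 1 (*Strength*). *Each arrow $e$ is assigned a number $\Gamma_e\in[1,\infty]$. Its strength is $\theta_e=(\Gamma_e-1)/(\Gamma_e+1)$, with $\theta_e=1$ if $\Gamma_e=\infty$. A model is admissible if, for each arrow $e:u\to v$,*
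$$d\{k_v(v|pa_v),\,k_v(v|pa_v')\}\leq\theta_e \tag{2}$$
*whenever $pa_v$ and $pa_v'$ differ only in the value of $u$.*

Thus $\Gamma_e$ bounds the risk ratio of $u$ on $v$ when the other parents are held fixed. An arrow of strength 0 is in effect absent. An arrow of strength 1 is called *unrestricted*.

DEFINITION 2 (*Weight*). *The weight of a subdiagram $H$ is*
$$\omega(H)=\prod_v\min\{\theta_e: e\text{ is an arrow of }H\text{ into }v\},$$
*where an empty minimum equals 1.*

Deleting arrows cannot decrease the weight, and adding unrestricted arrows leaves it unchanged. The minimum appears because two weak parents can interact at first order. For variables with values $\pm1$, the mechanism $(1+\theta vuu')/2$ satisfies (2) with strength $\theta$ for both $u$ and $u'$.

### 2·2. *The random subdiagram*

List the arrows into each node in order of decreasing strength, breaking ties in any fixed way.

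DEFINITION 3 (*Random subdiagram*). *Mark each arrow $e$ independently with probability $1-\Gamma_e^{-2}$. At each node, keep the last marked arrow in the list and all arrows before it. If no arrow into the node is marked, keep none.*

Unrestricted arrows are always kept, and arrows of strength 0 never are. The randomness is a device for calculation. Nothing is assumed about the model beyond (2).

### 2·3. *Earlier bounds*

Risk ratio bounds on hidden confounding go back to Cornfield et al. (1959); Ding & VanderWeele (2016) give a sharp bound for an unmeasured confounder of treatment and response. Greenland (2003) and Ding & Miratrix (2015) show that the bias from structures such as (1) tends to be small. These analyses concern particular diagrams.

For general diagrams, Schulman & Srivastava (2016) and Gordon et al. (2021) use essentially the notion of weakness in (2), and relate the effect of deleting weak arrows to the condition number of the identification problem. Chan & Darwiche (2005) bound the effect of changing a mechanism on conditional odds. Deleting arrows in this way gives bounds of first order in their strengths. It does not capture the multiplication of strengths seen in (a) and (b).

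Percolation bounds are known for information flowing forwards through a network (Polyanskiy & Wu, 2017), and for independent hidden labels seen through noisy observations (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). These are the results closest in form to ours. They control averaged measures of information, using different coefficients, and are not superseded by what follows. We know of no earlier percolation bound that holds value by value, under arbitrary conditioning and intervention, and has the correct order in every diagram.

## 3. A CALCULUS WITH ERROR BOUNDS

### 3·1. *Preliminary notation*

Let $X,Y,Z,W$ be disjoint sets of variables, with $Y$ and $Z$ nonempty. For each rule we form a graph $G^*$ and two sets of nodes $T$ and $C$. First delete the arrows into $X$. For Rules 2 and 3, also add a parentless node $F$ with an unrestricted arrow into each member of $Z$, listed first at that member. Then set

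| | $T$ | $C$ |
|---|---|---|
| Rule 1 | $Z$ | $X\cup W$ |
| Rule 2 | $\{F\}$ | $X\cup Z\cup W$ |
| Rule 3 | $\{F\}$ | $X\cup W$ |

A subdiagram $H$ gives a graph $H^*$ in the same way. We say that $H$ *licenses* the rule if $C$ $d$-separates $Y$ from $T$ in $H^*$. This is the formulation with intervention nodes (Spirtes, Glymour & Scheines, 1993; Dawid, 2002). For Rule 1 it is Pearl's condition. For Rules 2 and 3 it follows from his conditions, as shown in the Appendix of Pearl (1995).

DEFINITION 4 (*Reliability*). *The reliability $\rho$ of an instance of a rule is the probability that the random subdiagram licenses it.*

It can be estimated by simulation, at the cost of one $d$-separation test per draw. We write $a\approx_\rho b$ if $\rho a\leq b$ and $\rho b\leq a$.

### 3·2. *Inference rules*

THEOREM 1. *In every admissible model the following hold whenever both sides are defined, with $\rho$ the reliability of the instance concerned.*

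*Rule* 1:
$$\mathrm{pr}(y|\check x,z,w)\approx_\rho \mathrm{pr}(y|\check x,w).$$

*Rule* 2:
$$\mathrm{pr}(y|\check x,\check z,w)\approx_\rho \mathrm{pr}(y|\check x,z,w).$$

*Rule* 3:
$$\mathrm{pr}(y|\check x,\check z,w)\approx_\rho \mathrm{pr}(y|\check x,w).$$

If $G$ satisfies Pearl's condition, every subdiagram licenses the rule and $\rho=1$. For finite-valued variables, his Theorem 3 is therefore a special case. More generally, $\rho>0$ as soon as the unrestricted arrows alone license the rule.

The factor $1/\rho$ cannot be improved in general. Let $Y$ and $Z$ be the two parents of each of $W_1,\ldots,W_r$, with both arrows into $W_i$ carrying the finite bound $\Gamma_i$. Then Rule 1 has $\rho=\prod_i\Gamma_i^{-2}$. Give the variables values $\pm1$, take mechanisms $(1+\theta_iw_iyz)/2$, and let $Y$ and $Z$ each equal 1 with probability $\varepsilon$. With all variables evaluated at 1, the ratio $\mathrm{pr}(y|z,w)/\mathrm{pr}(y|w)$ tends to $\prod_i\Gamma_i^2$ as $\varepsilon\to0$.

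A *formula* is an expression built from terms $\mathrm{pr}(y|\check x,w)$ by products, quotients and sums over the states of a variable.

COROLLARY 1. *Suppose a formula $\phi$ is transformed into $\psi$ by exact probability manipulations and $r$ applications of the rules, each to one occurrence of a term. If their reliabilities are $\rho_1,\ldots,\rho_r$, then $\phi\approx_{\rho_1\cdots\rho_r}\psi$ in every positive admissible model.*

*Proof.* A relation $\approx_\rho$ that holds for all values of the free variables is preserved by multiplication by a common factor, by taking reciprocals and by summation. Each application thus changes the whole formula by a factor between $\rho_i$ and $1/\rho_i$. □

### 3·3. *An approximate derivation*

The front-door diagram has unrestricted arrows $X\to Z\to Y$ and $X\leftarrow U\to Y$, with $U$ hidden. In their discussion of Pearl (1995), Cox and Wermuth questioned the absence of $U\to Z$ and $X\to Y$. Add these two arrows, with bounds $\Gamma_1$ and $\Gamma_2$ respectively.

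The usual derivation makes the replacements
$$\mathrm{pr}(z|\check x)\to\mathrm{pr}(z|x),\quad \mathrm{pr}(y|\check x,z)\to\mathrm{pr}(y|\check x,\check z),\quad \mathrm{pr}(y|x',\check z)\to\mathrm{pr}(y|x',z).$$
Each is licensed exactly when $U\to Z$ is absent, and so has reliability $\Gamma_1^{-2}$. The replacement of $\mathrm{pr}(y|\check x,\check z)$ by $\mathrm{pr}(y|\check z)$ has reliability $\Gamma_2^{-2}$, and $\mathrm{pr}(x'|\check z)=\mathrm{pr}(x')$ remains exact. Hence, in every positive admissible model, $\mathrm{pr}(y|\check x)$ is within a factor $\Gamma_1^6\Gamma_2^2$ of
$$\sum_z\mathrm{pr}(z|x)\sum_{x'}\mathrm{pr}(y|x',z)\,\mathrm{pr}(x').$$

## 4. GRAPHICAL TESTS OF ACCURACY

### 4·1. *The order of the error*

Fix an instance of a rule. Let $\beta$ be the supremum of the discrepancy $d$ between its two sides, over all admissible models and all values for which both sides are defined.

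DEFINITION 5 (*Route*). *A route in $G^*$ consists of a path from $T$ to $Y$ and a tail for each collider on that path, such that:*

(i) *no interior node of the path is in $Y\cup T$, and no noncollider is in $C$;*

(ii) *the tail of a collider $m$ is a directed path from $m$, possibly of length zero, that meets $C$ exactly at its last node;*

(iii) *the tails are disjoint from one another and from $Y\cup T$, and meet the path only at their first nodes.*

The following reduction is of the kind used to prove completeness of $d$-separation (Geiger & Pearl, 1990; Meek, 1995).

LEMMA 1. *A subgraph of $G^*$ contains a route if and only if $C$ fails to $d$-separate $Y$ from $T$ in it.*

Let $\omega^*$ be the largest weight of a route, with $\omega^*=0$ if there is none. Let $D$ be the largest number of parents of a node of $G^*$, and let $|R|$ be the number of arrows in a route $R$.

THEOREM 2. *For every diagram, every assignment of strengths and every instance of a rule,*
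$$\frac{\omega^*}{2}\ \leq\ \beta\ \leq\ 1-\rho\ \leq\ \sum_R(4D)^{|R|}\,\omega(R), \tag{3}$$
*where the sum is over routes. In particular, $\beta$, $1-\rho$ and $\omega^*$ agree up to factors that depend only on $G$. The lower bound holds already for binary variables. The number $\omega^*$ can be found in polynomial time by shortest-path computations.*

Thus the error of a rule is governed by its heaviest route. Strengths multiply along the route, except that only the weaker of the two arrows at a collider counts. A collider that is opened through a descendant is further discounted by the strengths along its tail.

### 4·2. *Singly connected diagrams*

The constants in (3) grow with the length of the routes. On trees this loss can be removed.

Suppose that $Y$ and $T$ are single nodes, and that $G^*$ has no undirected cycle once the arrows leaving $C$ are deleted. In the resulting forest put $\lambda_v=1$ for $v\in C$, and otherwise
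$$\lambda_v=\tanh\Big\{\sum_{e:\,v\to u}\tanh^{-1}(\theta_e\lambda_u)\Big\}.$$
If the forest has no path from $T$ to $Y$, put $\kappa=0$. Otherwise let $\kappa$ be the product of the following factors along that path:

(i) $\lambda_m\min(\theta_e,\theta_{e'})$ for each collider $m$, where $e,e'$ are the path's arrows into $m$;

(ii) $\theta_e$ for each remaining arrow $e$.

THEOREM 3. *Under these conditions, Theorem 1 holds with $\rho$ replaced by $\{(1-\kappa)/(1+\kappa)\}^2$. For Rule 1 with $\kappa<1$, the largest odds ratio between $Y$ and $Z$ given $(\check x,w)$, over admissible models, is exactly $\{(1+\kappa)/(1-\kappa)\}^2$.*

The proof uses a form of Birkhoff's (1957) contraction inequality, much as Ihler, Fisher & Willsky (2005) do for message passing. In example (1), $\kappa=\theta^3$, which gives conclusion (c).

## 5. APPROXIMATE IDENTIFICATION

### 5·1. *The error of a whole formula*

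Corollary 1 accumulates the errors of the steps in one derivation. The next result does not depend on a choice of derivation. Say that a subdiagram $H$ *refutes* $\phi=\psi$ if the two formulae differ in some positive model of $H$, with no restriction on strengths.

THEOREM 4. *For any formulae $\phi,\psi$ there is a constant $\alpha$, depending only on $G,\phi$ and $\psi$, such that*
$$d(\phi,\psi)\leq\alpha\max\{\omega(H):H\text{ refutes }\phi=\psi\} \tag{4}$$
*for every assignment of strengths and every positive admissible model. An empty maximum is 0.*

For example, take the arrows
$$Z_i\to X_i\to Y,\quad Z_i\leftarrow U_i\to Y\quad(i=1,2),\qquad Z_2\leftarrow U_3\to X_1,\quad Z_1\leftarrow U_4\to X_2,$$
with the $U$'s hidden. Let $U_3\to X_1$ and $U_4\to X_2$ have strength $\theta$, and let the rest be unrestricted. Compare $\mathrm{pr}(y|\check x_1,\check x_2)$ with
$$\sum_{z_1,z_2}\frac{\mathrm{pr}(z_1,z_2,x_1,x_2,y)}{\mathrm{pr}(x_1|z_1)\,\mathrm{pr}(x_2|z_2)}. \tag{5}$$
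If $U_4\to X_2$ is absent, $\mathrm{pr}(x_2|z_2)$ cancels the mechanism of $X_2$. Summing over $z_2$, then $u_3$, then $z_1$ shows that (5) is exact. By symmetry it is also exact if $U_3\to X_1$ is absent. Every refuting subdiagram therefore contains both weak arrows, and the error of (5) is $O(\theta^2)$.

### 5·2. *The accuracy attainable by any method*

In this subsection the hidden variables have no parents, and $X$ and $Y$ are disjoint sets of observed variables. Call a set of observed variables *confounded* if it is connected when variables with a common hidden parent are regarded as adjacent.

A *hedge* for $\mathrm{pr}(y|\check x)$ consists of nonempty sets $S\subseteq B'\subseteq B$ of observed variables such that:

(i) $B$ and $B'$ are confounded, $B$ meets $X$, and $B'$ does not;

(ii) each member of $B\setminus S$ has a child in $B$, and each member of $B'\setminus S$ has a child in $B'$;

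(iii) each member of $S$ has a directed path to $Y$, possibly of length zero, that avoids $X$.

We use the following published result (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). If a diagram has no hedge, there is a formula in observational probabilities of the observed variables that equals $\mathrm{pr}(y|\check x)$ in every model of that diagram whose observed distribution is strictly positive.

Let $h$ be the largest weight of a subdiagram containing a hedge, with $h=0$ if there is none. Let $\Delta$ be the supremum of
$$d\{\mathrm{pr}_1(y|\check x),\mathrm{pr}_2(y|\check x)\}$$
over all $x,y$ and all pairs of positive admissible models with the same observed distribution. Thus $\Delta=0$ means that the effect is identifiable. Let $G_0$ be the subdiagram of unrestricted arrows.

THEOREM 5. *Suppose the hidden variables have no parents. There are positive constants $\alpha_1,\alpha_2$, depending only on $G$, with the following properties.*

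(i) *If every observed variable with a directed path to $Y$ avoiding $X$ has such a path in $G_0$, then $\Delta\geq\alpha_1h$.*

(ii) *If the observed distribution of every positive model of $G$ is also that of some model of $G_0$, then $\Delta\leq\alpha_2h$.*

The condition in (i) holds if only arrows out of hidden variables are restricted. It also holds if $X\cup Y$ contains all observed variables. The condition in (ii) says that observational data cannot reveal the weak arrows.

Both conditions hold when the observed variables are ordered in time and each has an unrestricted arrow to every later one, whatever the pattern of confounding. They also hold in § 3·3, since taking $U=X$ produces any observed distribution; there $\Delta$ has order $\max(\theta_1,\theta_2)$. In the example of § 5·1, the five observed variables form a hedge with $S=B'=\{Y\}$. Part (i) then shows that no function of the observed distribution has a worst-case error of smaller order than (5).

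## 6. DISCUSSION

The results depend on measuring strength by ratios. Bounds on differences of probabilities would not suffice. To see this, let $Y$ and $Z$ be independent fair signs. Give each a hidden child that copies it with probability $\varepsilon$ and is otherwise blank. Let $W$ report the copied sign if exactly one copy is made, and be blank otherwise. Each of $Y$ and $Z$ changes the probabilities of its child by at most $\varepsilon$. Nevertheless, for every $0<\varepsilon<1$,
$$\mathrm{pr}(Y=-1|Z=-1,W=1)=0,\qquad \mathrm{pr}(Y=-1|W=1)=\tfrac14 .$$

A second limitation concerns constants. Theorems 1 and 3 give explicit numerical bounds. Theorems 2 and 5 determine orders of magnitude for a fixed diagram, and Theorem 4 is an upper bound only.

Finally, we have not determined the order of $\Delta$ in every diagram, and the condition in Theorem 5(ii) cannot simply be dropped. Take $X\to Z\to Y$ unrestricted, together with $Z\leftarrow U_1\to Y$ and $X\leftarrow U_2\to Y$, where the four confounding arrows have strength $\theta$. Every hedge needs all four, so $h=\theta^3$. Consider two models on signs, in which all variables not specified are fair:
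$$k_Z=\tfrac12(1+\theta zxu_1),\quad k_Y=\tfrac12(1+\theta yzu_1);$$
$$k_X=\tfrac12(1+\theta xu_2),\quad k_Y=\tfrac12(1+\theta yu_2).$$
Both give $\mathrm{pr}(x,z,y)=(1+\theta^2xy)/8$. The effect $\mathrm{pr}(y|\check x)$ is $(1+\theta^2xy)/2$ in the first and $\tfrac12$ in the second, so $\Delta\geq\theta^2/2$. Here two different weak confounders explain the same association. A general graphical expression for $\Delta$ would have to allow for such competing explanations.

## APPENDIX

### *Proof of Theorem 1*

The argument combines auxiliary variables of the type used by Edwards & Sokal (1988) with an exchange between two independent copies, as in van den Berg (1993). To respect the direction of the arrows, we fix the auxiliary variables only on a random ancestral set.

We use the following criterion of Lauritzen et al. (1990). Let $A$ consist of $Y\cup T\cup C$ and its ancestors. Then $C$ $d$-separates $Y$ from $T$ if and only if $A\setminus C$ can be partitioned into $A_Y\supseteq Y$ and $A_T\supseteq T$ so that no family, meaning a node of $A$ with its parents, meets both parts.

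(i) *Reduction.* Make $G^*$ into a model by setting $X=x$. For Rules 2 and 3 let $F$ be a fair coin. For one value of $F$ the members of $Z$ follow their mechanisms, and for the other they are set to $z$. The bounds (2) still hold. Write $P$ for the joint distribution. We prove that, for all values,
$$\rho\,P(y,t,c)\,P(y',t',c)\leq P(y,t',c)\,P(y',t,c). \tag{A1}$$
Summing over $y'$ gives $\rho P(y|t,c)\leq P(y|t',c)$ whenever both are defined. This is Rule 2 or Rule 3 when $T=\{F\}$. When $T=Z$, averaging over $t$ or over $t'$ given $c$ yields the two inequalities of Rule 1.

(ii) *Two copies.* Let $v$ have parents $u_1,\ldots,u_r$ in the listed order, with bounds $\Gamma_1,\ldots,\Gamma_r$. For $0\leq i\leq r$ define
$$K_{v,i}=\min_{u_{i+1},\ldots,u_r}k_v(v|u_1,\ldots,u_r),$$
and put $K_{v,-1}=0$. Then $K_{v,r}=k_v$, and (2) gives
$$\Gamma_i^{-1}K_{v,i}\leq K_{v,i-1}\leq K_{v,i}\qquad(1\leq i\leq r). \tag{A2}$$
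For two configurations $\xi,\xi'$ of all the variables, put
$$Q_{v,i}(\xi,\xi')=K_{v,i}(\xi)K_{v,i}(\xi')-K_{v,i-1}(\xi)K_{v,i-1}(\xi').$$
This function is nonnegative and symmetric in $\xi,\xi'$. It involves only $v$ and its first $i$ parents, and its sum over $0\leq i\leq r$ is $k_v(\xi)k_v(\xi')$. Therefore
$$\prod_vQ_{v,I_v}(\xi,\xi')$$
defines a joint distribution of $(\xi,\xi',I)$ under which $\xi$ and $\xi'$ are independent draws from $P$.

Let $H_I$ keep the first $I_v$ arrows into each node $v$. Let $\mathcal E$ be the event that $C$ $d$-separates $Y$ from $T$ in $H_I$.

(iii) *Comparison with the random subdiagram.* Given any pair $(\xi,\xi')$ of positive probability, the $I_v$ are independent. By (A2),
$$\mathrm{pr}(I_v\leq i\,|\,\xi,\xi')=\frac{K_{v,i}(\xi)K_{v,i}(\xi')}{k_v(\xi)k_v(\xi')}\geq\prod_{j>i}\Gamma_j^{-2}.$$
The last expression is the probability that Definition 3 keeps at most $i$ arrows into $v$. Hence $H_I$ can be coupled so as to lie inside $H^*$, where $H$ is the random subdiagram. Deleting arrows preserves $d$-separation, so
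$$\mathrm{pr}(\mathcal E\,|\,\xi,\xi')\geq\rho. \tag{A3}$$

(iv) *Exchange.* Let $A$ consist of $Y\cup T\cup C$ and its ancestors in $H_I$. Fix a possible value of $A$ together with the values $i_v$ of $I_v$ for $v\in A$. These values $i_v$ determine the ancestral set, so the event just fixed is exactly $\{I_v=i_v\text{ for all }v\in A\}$. They also determine whether $\mathcal E$ occurs.

Sum over $I_v$ for $v\notin A$. This restores the factors $k_v(\xi)k_v(\xi')$ for those nodes. Next sum over both copies of the variables outside $A$, in reverse topological order. No factor belonging to a node of $A$ involves these variables, so each sum equals 1. What remains is
$$\prod_{v\in A}Q_{v,i_v}(\xi,\xi'). \tag{A4}$$

Suppose that $\mathcal E$ occurs, and fix a partition $A_Y,A_T$ as in the criterion above. On pairs with $\xi_C=\xi'_C=c$, exchange $\xi$ and $\xi'$ on $A_T$. A factor of (A4) that does not involve $A_T$ is unchanged. A factor that does involve $A_T$ involves only $A_T\cup C$, so its two arguments are exchanged, and it is unchanged by symmetry.

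Summing over the fixed values shows that
$$\mathrm{pr}\{\mathcal E,\ \xi\text{ has }(y,t,c),\ \xi'\text{ has }(y',t',c)\}=\mathrm{pr}\{\mathcal E,\ \xi\text{ has }(y,t',c),\ \xi'\text{ has }(y',t,c)\}.$$
By (A3), the left side is at least the left side of (A1). The right side is at most the right side of (A1). □

### *Proof of Lemma 1*

The path of a route is unblocked. Conversely, among unblocked paths from $T$ to $Y$ choose one with the fewest colliders and, subject to this, the fewest arrows. It has no interior node in $Y\cup T$, since otherwise a proper subpath would serve. Give each collider a directed path to $C$, stopped at its first node in $C$.

Suppose the tail of a collider $m$ returns to the path or meets $Y\cup T$, and let $q$ be the first node at which it does so. Then $m\notin C$.

If $q$ is off the path, join the tail from $m$ to $q$ to the part of the path between $m$ and whichever of $Y,T$ does not contain $q$. This gives an unblocked path with fewer colliders.

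If $q$ is on the path, replace the segment between $m$ and $q$ by the tail up to $q$. The new path is unblocked. Indeed, if $q$ is a collider on it, then $q$ is in $C$ or has a descendant there; if $q$ is an interior noncollider, it was one before. The collider at $m$ has gone. If $q$ has newly become a collider, the old segment began at $q$ with an arrow out of $q$. By acyclicity it was not directed all the way to $m$, so it contained a further collider, which has also gone. Again there are fewer colliders.

Finally, suppose the tails of $m$ and $m'$ meet, and let $q$ be the first node of the former that lies on the latter. Replacing the segment between $m$ and $m'$ by $m\to\cdots\to q\leftarrow\cdots\leftarrow m'$ gives an unblocked path with fewer colliders. Each case contradicts the choice of path. □

### *Proof of Theorem 2*

(i) *Upper bounds.* Theorem 1 gives $\beta\leq(1-\rho)/(1+\rho)\leq1-\rho$. An arrow is marked with probability
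$$1-\Gamma_e^{-2}=4\theta_e/(1+\theta_e)^2\leq4\theta_e.$$
It is kept only if it or a later arrow in its list is marked, so it is kept with probability at most $4D\theta_e$. Different nodes are independent. A route $R$ is therefore present with probability at most $(4D)^{|R|}\omega(R)$. Lemma 1 and the union bound give the last inequality in (3).

(ii) *A binary model.* Take a route of weight $\omega^*$, with ends $t\in T$ and $y\in Y$, and give all variables the values $\pm1$. For each node $v$ that has parents in the route, let $\chi_v$ be the product of $v$ and those parents. Use the mechanism $(1+s_v\chi_v)/2$, where $s_v$ is the least strength of the route's arrows into $v$. Make all other variables fair coins. This model satisfies (2).

Expand $\prod_v(1+s_v\chi_v)$ and sum over the variables outside $Y\cup T\cup C$. Each summed variable on the route occurs in exactly two of the $\chi_v$. Every other variable on the route occurs in exactly one. Since the route is connected, only the empty product and the product of all the $\chi_v$ survive. With every member of $C$ equal to 1, we obtain
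$$P(y,t,c)\propto1+\omega^*yt. \tag{A5}$$
The other members of $Y\cup T$ are independent fair coins, and $X$ does not meet the route. For Rule 1, taking $yt=-1$ puts the two sides in the ratio $1-\omega^*$. Their discrepancy is $\omega^*/(2-\omega^*)\geq\omega^*/2$.

(iii) *Rules 2 and 3.* The route now begins with $F\to z$ for some $z\in Z$. Call its *stem* the path from $z$ to $y$ together with the tails of the colliders other than $z$. Among heaviest routes choose one whose stem has the fewest arrows.

This stem contains no other member $z'$ of $Z$. If $z'$ were on its path, we could start with $F\to z'$ and continue towards $y$. Should $z'$ thereby newly become a collider, its tail would follow the old path towards $F$ to the first collider, and then that collider's tail. If instead $z'$ were off the path, on the tail of $m$, we could go from $F$ to $z'$, back up the tail to $m$, and on to $y$, keeping the rest of that tail for $z'$. Either change shortens the stem. Neither decreases the weight, because the only new arrow is unrestricted.

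Delete $F\to z$ and use the mechanisms of (ii) on the remaining arrows. Take all values set or conditioned on to be 1. There are two cases.

If $z$ is not a collider, which is possible only for Rule 3, then $z$ is a fair coin and is the end of a route to $y$ of weight $\omega^*$. By (A5), the conditional distribution of $y$ is $(1+\omega^*y)/2$ under the intervention and $\tfrac12$ without it.

If $z$ is a collider, the model without intervention is that of (ii) with the parentless end $t$ fixed at 1. The conditional distribution of $y$ is then $(1+\omega^*y)/2$. The intervention removes the factor containing $\chi_z$ and cuts the rest of the stem off from $z$ and its tail. No nonempty product of the remaining $\chi_v$ in the stem survives summation, so the conditional distribution becomes $\tfrac12$.

In both cases $y=-1$ gives the ratio $1-\omega^*$, as required.

(iv) *Computation.* Let $\ell(m)$ be the largest product of strengths along a directed path from $m$ to $C$. It is 1 for $m\in C$, and 0 if there is no such path. Consider walks from $T$ to $Y$ with no noncollider in $C$. Score a walk by multiplying $\ell(m)\min(\theta_e,\theta_{e'})$ for each passage through a collider $m$ along arrows $e,e'$, and $\theta_e$ for each other traversal of an arrow.

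The path of any route has a score at least equal to the route's weight. Conversely, take a walk of positive score and add optimal directed paths from its colliders to $C$. In the resulting subgraph all nodes of the walk belong to the ancestral set of $Y\cup T\cup C$, and consecutive noncolliders share a family. By the criterion of Lauritzen et al., separation fails, so the subgraph contains a route. The subgraph's weight is at least the score, because each node's factor in the weight occurs among the factors of the score, all of which are at most 1.

The largest score is therefore $\omega^*$. After taking negative logarithms, finding it is a shortest-path problem whose states are arrows with a direction of traversal. Leaving a collider $m$ along $e'$ after entering along $e$ costs $-\log\{\ell(m)\min(1,\theta_{e'}/\theta_e)\}$, and any other traversal of $e'$ costs $-\log\theta_{e'}$. Arrows of strength 0 are omitted, and all costs are nonnegative. □

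### *Proof of Theorem 3*

We prove (A1) with the new constant. Mixing each mechanism on $G^*$ with a uniform distribution preserves (2), so by continuity we may assume positivity. We need two inequalities.

(i) Let $k_+,k_-$ be distributions whose pointwise discrepancy is at most $\theta$. Let $L$ be a nonnegative, nonzero function, any two of whose values have discrepancy at most $\lambda$. Then
$$d\Big(\sum k_+L,\ \sum k_-L\Big)\leq\theta\lambda. \tag{A6}$$
To prove this, rescale so that $L=1+\lambda g$ with $|g|\leq1$. Write $k_\pm=\mu(1\pm f)$, where $\mu=(k_++k_-)/2$, and take expectations under $\mu$. Then $|f|\leq\theta$ and $Ef=0$. The left side of (A6) is $\lambda|E(fg)|/(1+\lambda Eg)$. Since $E(fg)=E\{f(1+g)\}$,
$$|E(fg)|\leq\theta\min(1,1+Eg)\leq\theta(1+\lambda Eg),$$
which gives (A6).

(ii) Say that a positive matrix has *level* at most $s$ if all its cross ratios are at most $\{(1+s)/(1-s)\}^2$. Rescaling rows or columns does not affect levels. We claim that the product of matrices of levels at most $s$ and $s'$ has level at most $ss'$.

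We may assume $s,s'<1$. Put $a=(1+s)/(1-s)$ and $b=(1+s')/(1-s')$. A cross ratio of the product has the form $E(fg)/(Ef\,Eg)$. Here $f$ is a ratio of two rows of the first matrix, $g$ is a ratio of two columns of the second, and the expectation is over the shared index. After rescaling,
$$f=1+(a^2-1)f_0,\qquad g=1+(b^2-1)g_0,\qquad 0\leq f_0,g_0\leq1.$$
Put $p=E(f_0g_0)$ and $q=1-p$. Since $Ef_0\geq p$ and $Eg_0\geq p$,
$$\frac{E(fg)}{Ef\,Eg}\leq1+\frac{(a^2-1)(b^2-1)pq}{(q+a^2p)(q+b^2p)}\leq1+\frac{(a^2-1)(b^2-1)}{(a+b)^2}=\Big(\frac{1+ss'}{1-ss'}\Big)^2 .$$

(iii) Fix $c$, and substitute it in the mechanisms of the children of $C$. If the forest has no path from $T$ to $Y$, then $P(y,t,c)$ factorises and there is nothing to prove.

Otherwise sum out the branches attached to the path. A branch entering a node through an additional parent averages that node's mechanism over the parent, up to a constant factor. This preserves the bounds on its other arrows. The branches below a collider $m$ give a likelihood $L_m$, which is an indicator if $m\in C$. Induction from the leaves shows that any two values of $L_m$ have discrepancy at most $\lambda_m$: we use (A6) along each arrow, and logarithms of ratios add over children.

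Thus $P(y,t,c)$ is, up to rescalings of rows and columns, a product of matrices linking consecutive noncolliders on the path. A link made of one arrow $e$ has level at most $\theta_e$. By (A6), a link through a collider $m$ has level at most $\lambda_m\min(\theta_e,\theta_{e'})$. By (ii) the product has level at most $\kappa$, which proves the bound.

For equality in Rule 1, use the binary mechanisms from the proof of Theorem 2 on the path and on all directed paths from its colliders to $C$. Set the members of $C$ to 1. Then $L_m\propto1+\lambda_mm$ and $P(y,t,c)\propto1+\kappa yt$. □

### *Proof of Theorem 4*

Delete the arrows of strength 0, and put $\gamma_e=\log\Gamma_e$. Fix a positive admissible model and values of the free variables. For a constant $\delta\in(0,1)$ to be chosen, call $e$ *slight* if $\gamma_e\leq\delta$.

Suppose that exactly the first $s$ arrows into $v$ are not slight. Let $k_{v,i}$ be $k_v$ with the parents after the $i$th held at fixed reference values. Introduce a complex variable for each slight arrow, and put
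$$k_v^\zeta=k_{v,s}+\sum_{i>s}\zeta_{v,i}(k_{v,i}-k_{v,i-1}).$$
These functions sum to 1 over the states of $v$. When every $\zeta_e=1$ they give the original model. Using them as mechanisms makes $f=\phi/\psi$ a rational function of $\zeta$.

Consider the polydisc $|\zeta_e|\leq r_e$, where $r_e=2\delta/\gamma_e\geq2$. If the $i$th arrow $e$ into $v$ is slight, (2) gives
$$|k_{v,i}-k_{v,i-1}|\leq2\gamma_e\exp(n\delta)\,k_{v,s}.$$
Hence $|k_v^\zeta/k_v^0-1|\leq4n\delta\exp(n\delta)$ on the polydisc.

A common bound on relative errors passes unchanged through a sum of positive terms, however many terms there are. Small relative errors grow by at most a constant factor under a product or a reciprocal. We can therefore choose $\delta$, depending only on $n,\phi$ and $\psi$, so that $f$ is holomorphic near the closed polydisc and $|f/f(0)-1|\leq1$ on it.

For a set $J$ of slight arrows, let $H_J$ consist of the arrows that are not slight, the members of $J$, and all arrows listed before a member of $J$ at the same node. With $\eta=\tanh(\delta/2)$,
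$$\omega(H_J)\geq\eta^n\prod_{e\in J}\theta_e. \tag{A7}$$

Write $M$ for the maximum in (4). If $H_\varnothing$ refutes the identity, then $d(\phi,\psi)\leq1\leq\eta^{-n}M$. Otherwise $f(0)=1$.

For small real $\zeta$ vanishing outside $J$, the $k_v^\zeta$ form a positive model of $H_J$. If $H_J$ does not refute the identity, then $f=1$ for all such $\zeta$. Consequently, if a monomial in the Taylor series of $f-1$ involves exactly the variables in $J$, then $H_J$ refutes the identity. Cauchy's estimates give
$$|f(1,\ldots,1)-1|\leq\sum_{J:\,H_J\text{ refutes}}\ \prod_{e\in J}\frac1{r_e-1}\leq\sum_{J:\,H_J\text{ refutes}}\ \prod_{e\in J}\frac{3\theta_e}{\delta}.$$
Here we used $1/(r_e-1)\leq\gamma_e/\delta$, and $\gamma_e\leq3\theta_e$ for $\gamma_e\leq1$. If $G$ has $N$ arrows, (A7) bounds the last sum by $(1+3/\delta)^N\eta^{-n}M$. Finally, $d(\phi,\psi)\leq|f(1,\ldots,1)-1|$. □

### *Proof of Theorem 5*

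(i) We use a noisy version of the parity construction of Shpitser & Pearl (2006). Assume $h>0$, and take a subdiagram $H$ of weight $h$ with a hedge $S\subseteq B'\subseteq B$. Put $\tau=2^{-n}h$.

For each $A\in\{B,B'\}$ build a model as follows. Choose a spanning tree of $A$ under the adjacency of having a common hidden parent in $H$. For each tree edge, give one such parent an independent fair sign as a component. Also choose, for each member of $A\setminus S$, one child in $A$.

Each observed variable $v$ has a sign $a_v$. For $v\notin A$ it is fair. For $v\in A$ its mechanism is $(1+s_v\chi_v)/2$, where $\chi_v$ is the product of $a_v$, the signs of the tree edges at $v$, and the $a_u$ for which $v$ is the chosen child of $u$. Take $s_v$ to be at most half the factor of $v$ in $\omega(H)$, and such that $\prod_{v\in A}s_v=\tau$. This is possible by the choice of $\tau$. The mechanisms are positive and satisfy (2).

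Every nonempty proper subset of $A$ has a tree edge leaving it, so its product of the $\chi_v$ vanishes on averaging over the hidden signs. The full product is $\prod_{v\in S}a_v$. In both models, therefore, the observed signs have distribution proportional to
$$1+\tau\prod_{v\in S}a_v.$$
Under intervention on $X$, the second term disappears when $A=B$, because $B$ meets $X$. It remains when $A=B'$.

It remains to carry this difference to $Y$. For each $v\in S$ choose a directed path in $G_0$ from $v$ to $Y$ that avoids $X$. Give every later node on that path an additional sign, which agrees with the preceding sign on the path with probability $\tfrac34$, starting from $a_v$. Use separate components and independent noise for different paths, and the same construction in both models.

The models remain positive and admissible, and their observed distributions remain equal. The product of the terminal signs is a function of $Y$ with values $\pm1$. Under intervention its mean is 0 in one model and at least $2^{-n^2}\tau$ in the other. Hence
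$$\sum_y|\mathrm{pr}_1(y|\check x)-\mathrm{pr}_2(y|\check x)|\geq2^{-n^2}\tau .$$
The two distributions have combined mass 2, so some $y$ has discrepancy at least $2^{-n^2-n-1}h$.

(ii) If $G_0$ has a hedge, then $h=1$ and there is nothing to prove. Otherwise let $\phi$ be an identifying formula for $G_0$.

Let $H\supseteq G_0$ be a subdiagram with no hedge, and take a positive model of $H$. By assumption, some model of $G_0$ has the same observed distribution. Both are models of $H$, in which the effect is identifiable, so they have the same effect. In the model of $G_0$ that effect equals $\phi$. Thus $H$ does not refute $\phi=\mathrm{pr}(y|\check x)$.

It follows that every refuting subdiagram contains a hedge once the arrows of $G_0$ are added. Adding them does not change its weight, which is therefore at most $h$. Theorem 4 now gives
$$d\{\phi,\mathrm{pr}(y|\check x)\}\leq\alpha h$$
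in every positive admissible model. Since $\phi$ depends only on the observed distribution, the triangle inequality yields $\Delta\leq2\alpha h$. There are finitely many choices of $G_0$, $X$ and $Y$, so the constant can be taken to depend only on $G$. □

## REFERENCES

Abbe, E. & Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Prob.* **30**, 1066–90.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Am. Math. Soc.* **85**, 219–27.

Chan, H. & Darwiche, A. (2005). A distance measure for bounding probabilistic belief change. *Int. J. Approx. Reason.* **38**, 149–74.

Cornfield, J., Haenszel, W., Hammond, E., Lilienfeld, A., Shimkin, M. & Wynder, E. (1959). Smoking and lung cancer: Recent evidence and a discussion of some questions. *J. Nat. Cancer Inst.* **22**, 173–203.

Dawid, A. P. (2002). Influence diagrams for causal modelling and inference. *Int. Statist. Rev.* **70**, 161–89.

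Ding, P. & Miratrix, L. W. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *J. Causal Infer.* **3**, 41–57.

Ding, P. & VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* **27**, 368–77.

Edwards, R. G. & Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev.* D **38**, 2009–12.

Freni, F., Henckel, L. & Weichwald, S. (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.

Geiger, D. & Pearl, J. (1990). On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*, pp. 3–14. Amsterdam: North-Holland.

Gordon, S. L., Kumar, V. M., Schulman, L. J. & Srivastava, P. (2021). Condition number bounds for causal inference. In *Proc. 37th Conf. Uncertainty in Artificial Intelligence*.

Greenland, S. (2003). Quantifying biases in causal models: Classical confounding vs collider-stratification bias. *Epidemiology* **14**, 300–6.

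Huang, Y. & Valtorta, M. (2006). Pearl's calculus of intervention is complete. In *Proc. 22nd Conf. Uncertainty in Artificial Intelligence*, pp. 217–24.

Ihler, A. T., Fisher, J. W. & Willsky, A. S. (2005). Loopy belief propagation: Convergence and effects of message errors. *J. Mach. Learn. Res.* **6**, 905–36.

Kivva, Y., Novik, A. & Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H. G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conf. Uncertainty in Artificial Intelligence*, pp. 411–8.

Pearl, J. (1995). Causal diagrams for empirical research (with Discussion). *Biometrika* **82**, 669–710.

Polyanskiy, Y. & Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, pp. 211–49. New York: Springer.

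Polyanskiy, Y. & Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Statist. Learn.* **2**, 1–24.

Schulman, L. J. & Srivastava, P. (2016). Stability of causal inference. In *Proc. 32nd Conf. Uncertainty in Artificial Intelligence*.

Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proc. 21st Nat. Conf. Artificial Intelligence*, pp. 1219–26.

Spirtes, P., Glymour, C. & Scheines, R. (1993). *Causation, Prediction, and Search*. New York: Springer-Verlag.

Tikka, S. (2026). Validating identifying functionals across causal diagrams. arXiv:2612.07232.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.* **152**, 161–6.
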